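# The number of Laplace transform evaluations needed to estimate a positive stable index when the scale is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barabesi et al. (2024) fit a positive stable law by evaluating the empirical Laplace transform at a data-driven point, and they argue informally that fixed points are inadequate. We determine how much dependence on the data is needed. Let the index range over $[\gamma_0,\gamma_1]$, with $0<\gamma_0<\gamma_1<1$, and let the scale be unrestricted. A sample of size $n$ is accessed only through exact values of its Laplace transform, and of consecutive derivatives, at positive points chosen in successive passes. To estimate the index at the rate $n^{-1/2}$ uniformly in both parameters, one pass needs a number of evaluations of order $n$. With two passes, $(\log n)^{2/(3+2\gamma_0)}$ evaluations are necessary and sufficient, up to powers of $\log\log n$. With three passes, five evaluations reproduce the estimator of Barabesi et al. to first order.

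## 1 Introduction

The positive stable law $\mathrm{PS}(\gamma,\lambda)$ has Laplace transform $L_X(s)=\exp(-\lambda s^\gamma)$, while its density is hard to compute. It is therefore natural to fit it through the empirical transform $L_n(s)=n^{-1}\sum_{i=1}^n e^{-sX_i}$. Barabesi et al. (2024) solve $L_n(A)=e^{-1}$ and estimate the index by
$$\widehat\gamma=-eAL_n'(A).$$
They motivate the random point $A$ by observing that, at any fixed points, the transform can be almost zero or almost one. The observation is not a lower bound, because exact values close to zero or one may still be informative. Moreover, solving for $A$ requires repeated passes through the data, and one may ask how many of them can be avoided.

The choice of points has mostly been studied for the characteristic function. Press (1972) uses fixed points. Feuerverger and McDunnough (1981) show that a large enough grid gives arbitrarily high efficiency at a fixed parameter value. Koutrouvelis (1981), Besbeas and Morgan (2008) and Kakinaka and Umeno (2020) propose iterative schemes or rules for placing the points. In a different model, where each query returns one bit about a fresh observation, Lau and Scarlett (2025, 2026) quantify the cost of non-adaptive interval queries for mean estimation. Here each query returns an exact real number that depends on the whole sample. We know of no earlier lower bound relating the number of such evaluations to the number of passes.

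In this paper, the index ranges over $[\gamma_0,\gamma_1]$, with $0<\gamma_0<\gamma_1<1$, and $\lambda>0$ is unrestricted. Evaluations are made at positive points, and a derivative is counted together with all those of lower order at the same point. With
$$\alpha=\frac{2}{3+2\gamma_0},$$
we obtain the following requirements for estimating $\gamma$ at the rate $n^{-1/2}$, uniformly in $(\gamma,\lambda)$.

| Passes | Insufficient, per pass | Sufficient |
|---|---|---|
| 1 | $o(n)$ | $n$ |
| 2 | $(\log n)^\alpha(\log\log n)^{-4}$ | $\lceil(\log n)^\alpha(\log\log n)^{2}\rceil$ per pass |
| 3 | | five in total |

Hence three is the least number of passes for which a bounded number of evaluations is enough. The lower bounds allow arbitrary measurable processing of the values.

The two-pass case is the main result, and the following heuristic describes its proof. At an unfavourable scale, the first pass sees only the upper tail of the sample. There, $k$ exact values turn out to be worth about $k^{1+2\gamma}$ observations, so they determine $\gamma$ to within $k^{-1/2-\gamma}$. Extrapolating from the tail to the bulk gives an error of $k^{-1/2-\gamma}\log n$ in the logarithm of the scale. The second pass must cover this range with $k$ points. This requires $k^{3/2+\gamma}\gtrsim\log n$, and $\gamma_0$ is the worst index.

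Section 2 contains the definitions and some facts on stable laws and interpolation. Section 3 constructs perturbations of the sample that leave the evaluations unchanged. Sections 4, 5 and 6 treat one, two and three passes. Section 7 discusses the scope of the results.

## 2 Preliminaries

Let $I=[\gamma_0,\gamma_1]$ and $\ell=\log n$. The observations are independent copies $X_i=\sigma Z_i$ of $X=\sigma Z$, where $\sigma=\lambda^{1/\gamma}$ and $Z\sim\mathrm{PS}(\gamma,1)$. We write $f$ and $F$ for the density and distribution function of $X$. Positive constants $c,C$ depend only on $I$. Probabilistic order symbols, and statements made "with high probability", are uniform over $I\times(0,\infty)$.

A *design* of size $k$ is a vector $D=(s_1,\dots,s_k)\in(0,\infty)^k$. If $s$ occurs $m$ times in $D$, the design reveals $L_n(s),\dots,L_n^{(m-1)}(s)$. Equivalently, it reveals the vector of divided differences
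$$T_D=(L_n[s_1],L_n[s_1,s_2],\dots,L_n[s_1,\dots,s_k]),$$
which is continuous in $D$. Let $\mathcal E_D$ be the $k$-dimensional space spanned by the corresponding functions $x^re^{-sx}$. This space is closed under differentiation.

A *one-pass estimator* is a Borel function of $T_{D_1}$, where $D_1$ is deterministic. A *two-pass estimator* is a Borel function of $(T_{D_1},T_{D_2})$, where $D_2$ is a Borel function of $T_{D_1}$. Further passes are defined in the same way. The estimator has *size* $k$ if each design has at most $k$ entries. All these objects may depend on $n$ and $I$. A sequence of estimators $\widetilde\gamma$ is *uniformly root-$n$ consistent* if
$$\lim_{K\to\infty}\limsup_{n\to\infty}\ \sup_{\gamma\in I,\lambda>0}P(\sqrt n\,|\widetilde\gamma-\gamma|>K)=0 .$$
Multiplying the data by a constant and dividing all design entries by it does not change the problem. We call this a change of unit.

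Put $\kappa=\gamma/(1-\gamma)$. The representation of Kanter (1975) can be written as
$$Z=c_\gamma Y^{-1/\kappa},\qquad Y=\frac{V}{a_\gamma(U)},\qquad a_\gamma(u)=\frac{\sin^\kappa(\gamma u)\sin((1-\gamma)u)}{c_\gamma^\kappa\,\sin^{1+\kappa}u}.$$
Here $c_\gamma^\kappa=\gamma^\kappa(1-\gamma)$, $V$ is standard exponential, and $U$ is uniform on $(0,\pi)$ and independent of $V$. Writing $\log(u/\sin u)=\sum_{m\ge1}e_mu^{2m}$, where $e_m>0$, we have
$$\log a_\gamma(u)=\sum_{m\ge1}e_m\frac{1-\gamma^{2m+1}-(1-\gamma)^{2m+1}}{1-\gamma}u^{2m}.$$
Consequently
$$\log a_\gamma(u)\asymp\log(u/\sin u),\qquad |\partial_\gamma\log a_\gamma|\le C\log a_\gamma. \tag{1}$$
The density $f$ is positive and smooth in $(\gamma,\sigma,x)$; see Zolotarev (1986).

**Proposition 1.** *The following hold uniformly in $\gamma\in I$.*

*(a) The scores of $X$ in the parametrization $(\gamma,\log\sigma)$ have bounded fourth moments.*

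*(b) Let derivatives in $\gamma$ be taken at fixed $\lambda$. For all $x>0$,*
$$|\partial_\gamma F(x)|\le C\lambda x^{-\gamma}(1+|\log x|).$$
*If $\lambda x^{-\gamma}\le1$, then $f(x)\asymp\lambda x^{-1-\gamma}$, $|f'(x)/f(x)|\le C/x$ and $|\partial_\gamma\log f(x)|\le C(1+|\log x|)$.*

*(c) Fix $y\ge1$, and let $h$ be the score in $\gamma$ of the curve of stable laws $X=(Y/y)^{-1/\kappa}$. Then*
$$P(X<1)\le e^{-y},\qquad P(X<1)\asymp y^{-1/2}e^{-y},\qquad E(h^2;X<1)\le CP(X<1).$$

*Proof.* The joint density of $(\log X,U)$ is $\kappa Ve^{-V}/\pi$, where $V=a_\gamma(U)\{X/(c_\gamma\sigma)\}^{-\kappa}$. For any parameter derivative $\partial$, the score of $X$ is therefore the conditional expectation, given $X$, of
$$\partial\log\kappa+(1-V)\,\partial\log V. \tag{2}$$
In (a), we have $|\partial\log V|\le C\{1+|\log V|+\log a_\gamma(U)\}$. All moments of this bound are uniformly bounded, by (1).

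For (b), write $1-F(x)=\Phi(\gamma,\lambda x^{-\gamma})$. The classical series and Kanter's representation give
$$\Phi(\gamma,v)=\sum_{j\ge1}\frac{(-1)^{j+1}v^j}{j!\,\Gamma(1-j\gamma)}=1-E\exp\{-a_\gamma(U)(c_\gamma^\gamma v)^{1/(1-\gamma)}\}.$$
The function $\partial_v\Phi$ is smooth and positive on the compact set $I\times[0,1]$. Since $f(x)=\gamma x^{-1}v\,\partial_v\Phi$, the assertions on $f$ follow. By the series, $\partial_\gamma\Phi$ and $v\partial_v\Phi$ are $O(v)$ for $v\le1$. By the second expression and (1), they are bounded for all $v$. This gives the bound on $\partial_\gamma F$.

In (c), $\{X<1\}=\{V>ya_\gamma(U)\}$. By (1), $a_\gamma(u)-1\ge cu^2$, with a reverse inequality for $u\le1$. This proves the first two assertions. On this event $V=ya_\gamma(U)X^{-\kappa}$ satisfies
$$|\partial_\gamma\log V|\le C\log(V/y)\le C(V-y)/y,$$
so (2) is bounded by $C\{1+(V-y)^2\}$. Hence
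$$E(h^2;X<1)\le Ce^{-y}Ee^{-y(a_\gamma(U)-1)/2}\le Cy^{-1/2}e^{-y}.\qquad\square$$

We also record some elementary bounds. The function $\psi_n=-\log L_n$ is increasing and concave, and $\psi_n(s)/s$ is non-increasing. Markov's and Jensen's inequalities give
$$P(X>x)\le2\lambda x^{-\gamma},\qquad \min_iX_i\le\psi_n(1)\le\overline X. \tag{3}$$
Since $P(Y>2\ell)\le n^{-2}$, with high probability
$$\min_iZ_i\ge c\,\ell^{-1/\kappa}. \tag{4}$$
Finally, as noted by Barabesi et al. (2024), the empirical distribution function $F_n$ satisfies
$$\sup_s|L_n(s)-L_X(s)|\le\|F_n-F\|_\infty=O_P(n^{-1/2}). \tag{5}$$
In particular, $\sigma A=1+o_P(1)$.

The next Proposition compares interpolation in $\mathcal E_D$ with polynomial interpolation. The bound in (b) does not depend on the largest entry of $D$.

**Proposition 2.** *Let $D$ have $q$ entries, all in $[s_-,s_+]$, and let $z_1,\dots,z_q$ be distinct real numbers. There are unique $Q_a\in\mathcal E_D$ with $Q_a(z_b)=\mathbf 1_{a=b}$. Let $p_a$ be the Lagrange polynomials for the same nodes.*

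*(a) For a probability measure $\nu_z$ on $[s_-,s_+]^q$,*
$$Q_a(x)=p_a(x)\int e^{-\xi_a(x-z_a)}\,\nu_z(d\xi).$$

*(b) Let $0<\tau\le1\le R$. Suppose that $x$ and the nodes lie in $(0,R]$, that the nodes are at least $\tau$ apart, and that $x-\max_bz_b\ge t\ge\tau$. Then $Q_a(x)$ and its first partial derivatives in $x,z_1,\dots,z_q$ are bounded in absolute value by $4q(R/\tau)^qe^{-s_-t/2}$.*

*Proof.* Let $\xi$ be the diagonal of $O\,\mathrm{diag}(D)\,O^*$, where $O$ is a Haar unitary matrix. Then $\xi\in[s_-,s_+]^q$. Put $H(z)=Ee^{-\xi\cdot z}$. The formula of Harish-Chandra (1957) and Itzykson and Zuber (1980) states that
$$\det(e^{-s_az_b})=C_q\,H(z)\prod_{a<b}(s_b-s_a)(z_b-z_a),\qquad C_q\ne0.$$
Gross and Richards (1989) use this formula in the study of total positivity. After taking divided differences in the rows, it extends by continuity to repeated entries. Thus a non-zero element of $\mathcal E_D$ has at most $q-1$ distinct real zeros. Cramer's rule gives (a), where $\nu_z$ is the law of $\xi$ tilted by $e^{-\xi\cdot z}/H(z)$.

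We claim that
$$\mathrm{Var}_{\nu_z}(\xi_b)\le\sum_{a\ne b}(z_b-z_a)^{-2}. \tag{6}$$
This is trivial for $q=1$. Otherwise, regard $Q=H(z)\prod_{a\ne b}(z_b-z_a)$ as a function of $z_b$. It belongs to $\mathcal E_D$ and has $q-1$ simple zeros, and (6) says that $(Q'/Q)'\le0$ off these zeros.

Suppose that $(Q'/Q)'(x_0)>0$, and let $v=(Q'/Q)(x_0)$. The ratio $Q'/Q$ tends to $+\infty$ on the right of each zero and to $-\infty$ on its left. It therefore takes the value $v$ in each of the $q-2$ bounded gaps. It takes this value twice more in the gap containing $x_0$, whether that gap is bounded or not. Then $Q'-vQ\in\mathcal E_D$ has $q$ zeros and vanishes identically, which is a contradiction.

In (b), $|p_a(x)|\le(R/\tau)^{q-1}$, and the logarithmic partial derivatives of $p_a$ are bounded by $q/\tau$. The integral in (a) is at most $e^{-s_-t}$. Differentiating its integrand contributes at most $\tau^{-1}e^{-s_-t/2}$. Differentiating $\nu_z$ in $z_b$ gives $-\mathrm{Cov}_{\nu_z}(\xi_b,e^{-\xi_a(x-z_a)})$, which is bounded by $\sqrt q\,\tau^{-1}e^{-s_-t}$ owing to (6). $\square$

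## 3 Perturbations that preserve the evaluations

Call a Borel vector field $w=(w_1,\dots,w_n)$ on $(0,\infty)^n$ *$D$-neutral* if
$$\sum_iQ(x_i)w_i(x)=0\qquad\text{for all }Q\in\mathcal E_D.$$
We also require that each $w_i$ be $C^1$ in $x_i$, vanish for $x_i$ outside a compact subset of $(0,\infty)$, and be bounded together with $\partial_iw_i$. Define
$$\delta w=\sum_i\frac{\partial_i\{f(x_i)w_i(x)\}}{f(x_i)}.$$
The derivative of $T_D$ along a $D$-neutral field is zero. Integrating by parts in each coordinate gives
$$E\{g(T_D)\,\delta w\}=0 \tag{7}$$
for smooth compactly supported $g$, and hence for all bounded Borel $g$. Such integrations by parts are standard in the study of laws of functionals; see Davydov et al. (1998).

For $u\in C^1_c(0,\infty)$, write $\delta u=\sum_i(fu)'(x_i)/f(x_i)$. A centred function in $L^2(f)$ that vanishes outside an open interval is an $L^2$ limit of functions $(fu)'/f$, with $u$ compactly supported in that interval. Indeed, it can be approximated by a centred continuous function $h_0$ with compact support in the interval, and one takes $u(x)=f(x)^{-1}\int_0^xh_0f$. By (7), it then suffices to approximate $\delta u$ by $\delta w$, with $w$ neutral, in order to show that $T_D$ misses the corresponding part of a score.

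We first consider designs with small entries. Let $d$ be a large integer, and let $\varepsilon=c_0/\log d$, where $c_0$ is a small absolute constant fixed below. For $0\le j\le d$, put
$$J_j=\big((j+\varepsilon)^2,(j+2\varepsilon)^2\big).$$
Fix a non-zero smooth $\varphi:(0,1)\to[0,1]$ with compact support, and let $\varphi_j$ be its affine copy on $J_j$. Let $N_j$ be any number within five per cent of $nE\varphi_j(X)$. Define
$$b_j=\varphi_j/N_j,\qquad Y_j=\sum_ib_j(x_i),\qquad\chi=\prod_{j=0}^d\chi_0(Y_j).$$
Here $\chi_0$ is a fixed smooth function with values in $[0,1]$, equal to one on $[7/8,9/8]$ and supported in $(3/4,5/4)$.

**Proposition 3.** *Suppose that $\lambda\le\varepsilon^2$ and $N=n\lambda\ge d^{1+2\gamma}\log^3d$. Then $P(\chi\ne1)\to0$ uniformly as $d\to\infty$. For each $u\in C_c^1(0,\varepsilon^2)$ there is a random variable $\mathcal R$ with*
$$E\mathcal R\le C\varepsilon^{-2}N^{-1/2}\,nE|u(X)|$$
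*and the following property. Every design $D$ with at most $d+1$ entries, all at most $\varepsilon/(d+1)^2$, has a neutral field $w$ such that $|\delta w-\chi\,\delta u|\le\mathcal R$.*

*Proof.* We have $|J_j|\asymp\varepsilon(j+\varepsilon)$, and Proposition 1(b) gives
$$N_j\asymp nP(X\in J_j)\asymp N\varepsilon(j+\varepsilon)^{-1-2\gamma}.$$
Therefore
$$N_j\ge c\log^2d,\qquad \frac1{|J_j|\sqrt{N_j}}\le C\varepsilon^{-2}N^{-1/2}(j+1)^{\gamma-1/2}. \tag{8}$$
Bernstein's inequality yields $P(\chi\ne1)\le2(d+1)e^{-c\log^2d}$.

*Step 1: interpolation at the squares.* Complete $D$ to $d+1$ entries with copies of $\varepsilon/(d+1)^2$. Let $Q_m$ and $p_m$ be as in Proposition 2 for the nodes $m^2$, $0\le m\le d$. Set
$$B_j=(d+j)!\,(d-j)!,\qquad \pi_j=\frac{B_0}{B_j(j+1)^2}\le\frac1{(j+1)^2}.$$
The node polynomial $\omega(x)=\prod_{m=0}^d(x-m^2)$ satisfies
$$\omega(t^2)=t\prod_{i=-d}^d(t-i),\qquad|\omega'(m^2)|\ge B_m/2.$$
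For $j<t<j+2\varepsilon$, comparing the factors with their values at $t=j$ gives
$$|\omega(t^2)|\le2\varepsilon(j+1)B_je^{2\varepsilon(1+\log2d)}\le C\varepsilon(j+1)B_j.$$
Hence, for $m\ne j$,
$$\frac{\pi_j}{\pi_m}|p_m(t^2)|\le\frac{C\varepsilon(m+1)^2}{(j+1)|j^2-m^2|}\le C\varepsilon\Big(\frac1{j+1}+\frac1{|j-m|}\Big).$$
The product $p_j(t^2)=\prod_{i\ne j}\{1+(t^2-j^2)/(j^2-i^2)\}$ gives $|p_j(t^2)-1|\le C\varepsilon\log d$.

By Proposition 2(a), for $x\in(0,(d+1)^2)$ other than a node,
$$\Big|\frac{Q_m(x)}{p_m(x)}-1\Big|\le2\varepsilon,\qquad\Big|\frac{Q_m'(x)}{Q_m(x)}\Big|\le\sum_{i=0}^d\frac1{|x-i^2|}+\frac{\varepsilon}{(d+1)^2}.$$
The last expression is at most $C/|J_j|$ on $J_j$, and at most $C/x$ on $(0,\varepsilon^2)$. For a sufficiently small $c_0$, we conclude that
$$|Q_m(x)|+x|Q_m'(x)|\le C\pi_m\qquad(0<x<\varepsilon^2), \tag{9}$$
$$\sum_j\pi_j\sup_{J_j}|Q_m-\mathbf 1_{m=j}|\le\frac{\pi_m}{10},\qquad \pi_j|J_j|\sup_{J_j}|Q_m'|\le C\pi_m. \tag{10}$$
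The estimates in the remaining steps use only $|Q_m|\le C\pi_m$ on the support of $u$, and (10) with $1/5$ in place of $1/10$.

*Step 2: the field.* Use the norm $\|v\|=\max_j|v_j|/\pi_j$ and the associated operator norm. Define
$$M_{mj}=\sum_iQ_m(x_i)b_j(x_i),\qquad\varrho_m=\sum_iQ_m(x_i)u(x_i),\qquad\Sigma=\sum_i|u(x_i)|.$$
On the support of $\chi$, (10) gives $\|M-\mathrm{Id}\|\le\frac14+\frac54\cdot\frac15=\frac12$. Hence $\vartheta=M^{-1}\varrho$ exists there, and $\|\vartheta\|\le C\Sigma$. Put
$$w_i=\chi\Big\{u(x_i)-\sum_j\vartheta_jb_j(x_i)\Big\}.$$
Then $\sum_iQ_m(x_i)w_i=0$ for all $m$, so $w$ is neutral.

*Step 3: its divergence.* Let $\nabla_j=\sum_ib_j(x_i)\partial_i$. The supports of $u,b_0,\dots,b_d$ are disjoint. Thus $u(x_i)\partial_i\chi=0$, $\nabla_j\varrho=0$, and
$$\delta w-\chi\,\delta u=-\sum_j\{\chi\vartheta_j\,\delta b_j+\chi\nabla_j\vartheta_j+\vartheta_j\nabla_j\chi\}.$$
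Only column $j$ of $\nabla_jM$ is non-zero, and its entries are $\sum_ib_j(x_i)(Q_mb_j)'(x_i)$. By (10), on the support of $\chi$,
$$\|\nabla_jM\|+|\nabla_j\chi|\le\frac{C}{|J_j|N_j}.$$
Since $\nabla_j\vartheta=-M^{-1}(\nabla_jM)\vartheta$, we may take
$$\mathcal R=C\,\Sigma\sum_j\pi_j\Big(|\delta b_j|+\frac1{|J_j|N_j}\Big),$$
which does not depend on $D$.

The variable $\delta b_j$ is a sum of independent centred terms, and its variance is at most $C/(|J_j|^2N_j)$. Its $i$th term vanishes when $u(X_i)\ne0$. By independence,
$$E(\Sigma\,|\delta b_j|)\le \frac{CnE|u(X)|}{|J_j|\sqrt{N_j}}.$$
The result follows from (8), because $\sum_j(j+1)^{\gamma-5/2}\le C$. $\square$

We now allow very large entries as well. The next Proposition shows that a design with no entry near $1/\sigma$ misses the bulk of the sample.

**Proposition 4.** *Fix $u_0\in C_c^1(0,\infty)$. Let $\sigma=\ell^{-5}$ and $u(x)=\sigma u_0(x/\sigma)$. For large $n$, every design $D$ with at most $\ell$ entries, none in $(\ell^{-5},\ell^{15})$, has a neutral field $w^D$ such that*
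$$|\delta w^D-\delta u|\le\mathcal R^*.$$
*Here $\mathcal R^*$ does not depend on $D$, and $E\mathcal R^*=o(\sqrt n)$ uniformly in $\gamma\in I$. At each sample point, $\delta w^D$ is continuous in $D$ among such designs of a given size.*

*Proof.* Take $d=\lfloor\ell\rfloor$. The assumptions of Proposition 3 hold for large $n$, with $N=n\sigma^\gamma$. Complete the small entries of $D$ as in that proof, and let $Q_m$ be the resulting Lagrange functions. Complete the large entries to a design $D^*$ of size $d$ with copies of $\ell^{15}$.

Let $u_0$ be supported in $[\beta,1/\beta]$, and put $J^*=(\beta\sigma/4,\beta\sigma/2)$. Constants in this proof may depend on $u_0$. Let $z_1,\dots,z_d$ be the first $d$ observations in $J^*$, in the order of their indices. Choose $\eta\in C_c^1((J^*)^d)$, with values in $[0,1]$ and partial derivatives $O(dn)$, such that:

- $\eta(z)=0$ if two coordinates are within $1/n$ of each other;
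- $\eta(z)=1$ if the coordinates are at least $2/n$ from each other and from the endpoints of $J^*$.

Set $\eta=0$ when $J^*$ contains fewer than $d$ observations. We have $P(X\in J^*)\ge c$, and the conditional density on $J^*$ is at most $C/\sigma$. Hence $P(\eta\ne1)\le o(1)+Cd^2/(n\sigma)\to0$.

On the support of $\eta$, let $Q_a^*$ be the Lagrange functions of $\mathcal E_{D^*}$ at $z$. Apply Proposition 2(b) with $\tau=1/n$, $R=(d+1)^2$ and $t=\beta\sigma/2$. For $x\in[\beta\sigma,(d+1)^2]$, the values $Q_a^*(x)$ and their first derivatives in $x$ and $z$ are at most
$$\exp(C\ell^2-\beta\ell^{10}/4)\le e^{-\ell^9}.$$
Define
$$\widetilde Q_m=Q_m-\sum_aQ_m(z_a)Q_a^*.$$
By (9), $\widetilde Q_m-Q_m$ and its first derivatives in $x$ and $z$ are bounded by $\pi_me^{-\ell^8}$ on the same range. For fixed $z$, Steps 2 and 3 above therefore apply to $\widetilde Q_m$. They give a field $\widetilde w$ with
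$$\sum_i\widetilde Q_m(x_i)\widetilde w_i=0,\qquad|\delta\widetilde w-\chi\,\delta u|\le\mathcal R.$$
Its component $\widetilde w_i$ vanishes unless $x_i\in[\beta\sigma,(d+1)^2]$. Both $\widetilde w_i$ and its derivatives in $z$ are $O(n)$, because $\Sigma=O(n)$ and $\partial_z\vartheta=M^{-1}\{\partial_z\varrho-(\partial_zM)\vartheta\}$.

Give the observation $z_a$ the component $-\eta\sum_iQ_a^*(x_i)\widetilde w_i$, and give every other observation the component $\eta\widetilde w_i$. The resulting field $w^D$ satisfies
$$\sum_iQ_a^*(x_i)w_i^D=0,\qquad\sum_iQ_m(x_i)w_i^D=\eta\sum_i\widetilde Q_m(x_i)\widetilde w_i=0.$$
As $x_i$ alone varies, the selected indices change only when it crosses an endpoint of $J^*$, and $w_i^D$ vanishes near these endpoints. Thus $w^D$ is $D$-neutral.

The selected observations contribute $O(n^4e^{-\ell^9})$ to $\delta w^D$. We may therefore take
$$\mathcal R^*=\mathcal R+1+(1-\eta\chi)|\delta u|.$$
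Since $E|u(X)|\le C\sigma$, we have $E\mathcal R\le C\varepsilon^{-2}\sigma^{1-\gamma/2}\sqrt n=o(\sqrt n)$. The last term has expectation $o(\sqrt n)$ by the Cauchy–Schwarz inequality, as $E(\delta u)^2=O(n)$. Continuity in $D$ follows from that of the Lagrange functions and their derivatives. $\square$

## 4 Estimation in one pass

At a very large scale, $k$ fixed evaluations are governed by the $k$ smallest observations. This leads to a bound that does not improve with the sample size.

**Proposition 5.** *There is $c>0$, depending only on $I$, such that for all $n,k\ge1$ every one-pass estimator of size $k$ satisfies*
$$\sup_{\gamma\in I,\lambda>0}P\big(|\widetilde\gamma-\gamma|\ge c/\sqrt k\big)\ge\tfrac14.$$

*Proof.* We may assume that the design $D$ has exactly $k$ entries. Let $\gamma'=\gamma_0+2c/\sqrt k$. It is enough to find scales for $\gamma_0$ and $\gamma'$ at which the two laws of $T_D$ are within $1/2$ in total variation. If $n\le Ck$, this holds for the whole sample, with $\sigma=1$ and $c$ small, by Proposition 1(a).

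Otherwise, use the curve of Proposition 1(c), with $y\ge1$ chosen so that
$$40k\le nP(X<1)\le Ck\qquad\text{for all }\gamma\in I.$$
Let $\mathcal G$ be the event that at least $k$ observations are below one. Chebyshev's inequality gives $P(\mathcal G^c)\le1/10$.

Split the score as $h=h_1+h_2$, where $h_2=\{h-E(h\mid X>1)\}\mathbf 1_{X>1}$. Both parts are centred, and Proposition 1(c) gives
$$E\Big|\sum_ih_1(X_i)\Big|\le C\sqrt k.$$

Consider the designs $RD$, with $R\to\infty$ and $n,k,\gamma$ fixed. Take $u\in C_c^1(1,\infty)$. On $\mathcal G$, let $z_1,\dots,z_k$ be the first $k$ observations below one. Let $\eta(z)\in[0,1]$ be a smooth cutoff with compact support among the points of $(0,1)^k$ with distinct coordinates, and put $\eta=0$ off $\mathcal G$. Let $Q_a$ be the Lagrange functions of $\mathcal E_{RD}$ at $z$.

Give $z_a$ the component $-\eta\sum_iQ_a(x_i)u(x_i)$, and give every other observation the component $\eta u(x_i)$. As in Proposition 4, this field $w$ is $RD$-neutral. By Proposition 2(b), $\delta w-\eta\,\delta u\to0$ uniformly as $R\to\infty$. Apply (7), and then approximate $\mathbf 1_{\mathcal G}$ by $\eta$ and $h_2$ by $(fu)'/f$. This gives
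$$\sup_{0\le g\le1}\Big|E\Big\{g(T_{RD})\mathbf 1_{\mathcal G}\sum_ih_2(X_i)\Big\}\Big|\longrightarrow0.$$
The left side is bounded uniformly in $R$ and $\gamma$.

Now integrate
$$\partial_\gamma E\{g(T_{RD})\mathbf 1_{\mathcal G}\}=E\Big\{g(T_{RD})\mathbf 1_{\mathcal G}\sum_ih(X_i)\Big\}$$
over $[\gamma_0,\gamma']$. By dominated convergence, the two laws of $T_{RD}$ are at distance at most $1/10+C\sqrt k(\gamma'-\gamma_0)+o(1)$. This is below $1/2$ for small $c$ and large $R$. Applying $RD$ to the $X_i$ is equivalent to applying $D$ to the stable sample $RX_i$, which completes the proof. $\square$

**Remark 1.** Uniform root-$n$ consistency in one pass thus requires $\liminf k/n>0$. Conversely, $L_n(1),\dots,L_n(n)$ determine the unordered sample, by Newton's identities for the numbers $e^{-X_i}$. They therefore determine $\widehat\gamma$, which is uniformly root-$n$ consistent by Proposition 8 below.

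## 5 Estimation in two passes

Recall that $\ell=\log n$ and $1/\alpha=3/2+\gamma_0$. We begin with the lower bound.

**Proposition 6.** *For every sequence of two-pass estimators of size $k\le\ell^\alpha/\log^4\ell$, and every $K>0$,*
$$\sup_{\gamma\in I,\lambda>0}P(\sqrt n\,|\widetilde\gamma-\gamma|>K)\longrightarrow1.$$

*Proof.* By adding entries, assume that both designs have size $k=\lfloor\ell^\alpha/\log^4\ell\rfloor$.

*Step 1: the first pass leaves an interval of indices unresolved.* Take $d=k$ in Proposition 3. After a change of unit, all entries of $D_1$ are at most $\varepsilon/(k+1)^2$. Put
$$N=k^{1+2\gamma_0}\log^4k,\qquad\lambda=N/n,\qquad\Delta=N^{-1/2}\log^{-3}k,$$
and let $\gamma$ vary in $I_n=[\gamma_0,\gamma_0+\Delta]$, with $\lambda$ fixed. Let $N_j$ be the value of $nE\varphi_j(X)$ at $\gamma_0$. Since $\Delta\log k\to0$, Proposition 1(b) shows that Proposition 3 applies throughout $I_n$ with these $N_j$. In particular, $\chi$ does not depend on $\gamma$.

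Write $h=\partial_\gamma\log f$ and $\dot F=\partial_\gamma F$, so that $\dot F'=hf$ and $\dot F(0+)=0$. Choose a smooth $\zeta$ with values in $[0,1]$, equal to one on $(0,\varepsilon^2/4]$ and to zero on $[\varepsilon^2/2,\infty)$, with $|\zeta'|\le C\varepsilon^{-2}$. Set
$$h_1=(\zeta\dot F)'/f,\qquad h_2=h-h_1.$$
Both functions are centred. By Proposition 1(b), $|h_2(x)|\le C(1+|\log x|)\mathbf 1_{x\ge\varepsilon^2/4}$, and hence $nEh_2^2\le CN\varepsilon^{-2}$.

Since $\dot F(0+)=0$, cutting off $\zeta\dot F/f$ near zero shows that $h_1$ is an $L^1(f)$ limit of functions $(fu)'/f$, where $u\in C_c^1(0,\varepsilon^2)$ and
$$nE|u(X)|\le n\int_0^1|\dot F(x)|\,dx\le CN.$$
Proposition 3 and (7) now give, for Borel $g$ with $0\le g\le1$,
$$\Big|E\Big\{g(T_{D_1})\chi\sum_ih(X_i)\Big\}\Big|\le C\varepsilon^{-2}\sqrt N.$$
The expectation on the left is $\partial_\gamma E\{g(T_{D_1})\chi\}$. Moreover, $\Delta\varepsilon^{-2}\sqrt N\to0$ and $P(\chi\ne1)\to0$. Hence the laws of $T_{D_1}$ for $\gamma\in I_n$ are uniformly within $o(1)$ of each other in total variation.

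*Step 2: the second design misses the scale.* Let $\sigma_\gamma=\lambda^{1/\gamma}$. Let $\mathcal B_\gamma$ be the event that some entry $s$ of $D_2$ satisfies
$$|\log(s\sigma_\gamma)|<10\log\ell.$$
This event is determined by $T_{D_1}$. We have $\partial_\gamma\log\sigma_\gamma\ge\ell/2$. For each outcome, the set of $\gamma$ for which $\mathcal B_\gamma$ occurs therefore has length at most $40k(\log\ell)/\ell$. Also,
$$\frac{k\log\ell}{\ell\Delta}\le\frac{k^{1/\alpha}\log^6\ell}{\ell}\le(\log\ell)^{-4\gamma_0}\longrightarrow0.$$
By Fubini's theorem, there is $\gamma_n\in I_n$ such that $\mathcal B=\mathcal B_{\gamma_n}$ has probability $o(1)$ under $(\gamma_0,\lambda)$. By Step 1, the same holds under $(\gamma_n,\lambda)$. The entries of $D_1$ satisfy $s\sigma_{\gamma_n}\le\lambda\le\ell^{-10}$.

*Step 3: the two passes miss the bulk.* Change the unit so that $\sigma_{\gamma_n}$ becomes $\ell^{-5}$, and keep $\sigma=\ell^{-5}$ fixed. Fix $t_0>0$. For $0\le t\le t_0$, let $P_t$ be the law of the sample at $\gamma=\gamma_n+t/\sqrt n$.

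The density is smooth and positive, and Proposition 1(a) makes the Fisher information continuous. The model is thus regular, and $P_t$ is contiguous to $P_0$ (Bickel et al., 1993, Section 2.1). It follows that $P_t(\mathcal B)\to0$ for each $t$.

Off $\mathcal B$, the concatenated design $D=(D_1,D_2)$ satisfies the conditions of Proposition 4. Write $T=(T_{D_1},T_{D_2})$. Although $D$ is random, we still have
$$E_t\{g(T)\mathbf 1_{\mathcal B^c}\,\delta w^D\}=0 \tag{11}$$
for bounded Borel $g$. Here $\delta w^D$ is computed for a fixed design and then evaluated at the random one.

To prove (11), suppose first that $D_2$ takes countably many values. The indicator of each value is a function of $T_{D_1}$, so (11) follows by summing (7). In general, approximate $D_2$ on $\mathcal B^c$ by countably valued Borel functions of $T_{D_1}$ with entries outside $(\ell^{-5},\ell^{15})$. For bounded continuous $g$, pass to the limit by continuity in the design, with dominating variable $|\delta u|+\mathcal R^*$. The identity extends to Borel $g$, because bounded continuous functions determine a finite signed measure.

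Let $S$ be the sample score for $\gamma$ at fixed $\sigma$. Given $\rho>0$, choose $u_0$ so that $(fu_0)'/f$ is within $\rho$ of the individual score in $L^2(f)$, at $\gamma=\gamma_0$ and $\sigma=1$. Since $\gamma_n\to\gamma_0$, continuity, Proposition 1(a) and scaling give $E_t|S-\delta u|\le2\rho\sqrt n$ for large $n$. By (11) and Proposition 4,
$$|\partial_tE_t\{g(T)\mathbf 1_{\mathcal B^c}\}|=n^{-1/2}|E_t\{g(T)\mathbf 1_{\mathcal B^c}S\}|\le2\rho+o(1),$$
uniformly for $t\le t_0$ and $0\le g\le1$. As $\rho$ is arbitrary, the laws of $T$ under $P_t$ and $P_0$ are within $o(1)$ in total variation for each fixed $t$.

Finally, fix $m$ and take $t=0,3K,\dots,3(m-1)K$. The $m$ events $\{|\sqrt n(\widetilde\gamma-\gamma_n)-t|\le K\}$ are disjoint. One of them has $P_0$-probability at most $1/m$, and hence $P_t$-probability at most $1/m+o(1)$. Letting $m\to\infty$ completes the proof. $\square$

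We now construct an estimator with the same exponent. Put
$$k=\lceil\ell^\alpha\log^2\ell\rceil,\quad r=\lfloor k/5\rfloor,\quad b=\frac{r^2}{\log^4r},\quad s_0=\frac b2,\quad N_*=\frac{rb^{\gamma_0}}{\log r}.$$

The first pass evaluates $L_n(1),\dots,L_n(4r+1)$. These values give the moments of orders $0,\dots,4r+1$ of the counting measure $\mu$ of the points $W_i=1-e^{-X_i}$. Let $\widetilde\mu$ be its Gauss quadrature, that is, the positive measure with $2r+1$ atoms in $(0,1)$ and the same moments (see Golub and Meurant, 2010). Define
$$G(s)=\int\frac{sw}{1+sw}\,\mu(dw),\qquad\widetilde G(s)=\int\frac{sw}{1+sw}\,\widetilde\mu(dw).$$
Let $\widehat s$ be the first point of the grid $\{2^js_0:j\ge0\}$ at which $\widetilde G\ge N_*$. Let $\check\gamma$ be the point of $I$ nearest to $\log_2\{\widetilde G(2\widehat s)/\widetilde G(\widehat s)\}$. We form two guesses for $1/\sigma$:
$$A_1=\widehat s\,\{n/\widetilde G(\widehat s)\}^{1/\check\gamma},\qquad A_2=1/\psi_n(1).$$

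The second pass evaluates $L_n$ at $e^jA_1$ and $e^jA_2$ for $|j|\le r$. Take the first pair $(s,es)$ of these points with $\psi_n(s)\le1<\psi_n(es)$, and set
$$\widetilde\gamma=\log\{\psi_n(es)/\psi_n(s)\}.$$
If there is no such pair, set $\widetilde\gamma=\gamma_0$.

**Proposition 7.** *For large $n$, this two-pass estimator has size $\lceil\ell^\alpha\log^2\ell\rceil$. It is uniformly root-$n$ consistent over $\gamma\in I$ and $\lambda>0$.*

*Proof.* The assertion on the size follows from $4r+2\le k$. Write $v=v(s)=\lambda s^\gamma$.

*Step 1: accuracy of the quadrature.* Put $\tau=\min\{1,(4n\lambda/r)^{1/\gamma}\}$. By (3) and Chebyshev's inequality, with high probability at most $r$ of the $W_i$ exceed $\tau$. On this event, let
$$p(w)=\mathsf T_r(1-2w/\tau)\prod_{W_i>\tau}(1-w/W_i),$$
where $\mathsf T_r$ is the Chebyshev polynomial. This way of removing outlying atoms comes from the analysis of conjugate gradients (Axelsson and Lindskog, 1986).

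The function $\{1-p(w)^2/p(-1/s)^2\}\,sw/(1+sw)$ is a polynomial of degree at most $4r$. Thus
$$G(s)-\widetilde G(s)=\frac1{p(-1/s)^2}\int\frac{sw\,p(w)^2}{1+sw}\,(\mu-\widetilde\mu)(dw).$$
The integrals against $\mu$ and $\widetilde\mu$ are both non-negative and at most
$$\int swp^2\,d\widetilde\mu=\int swp^2\,d\mu\le\sum_{W_i\le\tau}sW_i\le(1+s\tau)G(s).$$
If $s\tau\le b$, then $p(-1/s)\ge\mathsf T_r(1+2/b)\ge\frac12e^{\log^2r}$. For large $n$, it follows that
$$|\widetilde G(s)/G(s)-1|\le r^{-2}\qquad\text{whenever }s\le b\text{ or }nv(s)\le rb^\gamma/4. \tag{12}$$

*Step 2: the pilot estimate.* Let $J=\lfloor V/\log(1+1/s)\rfloor$, with $V$ standard exponential. Then $J$ is geometric with mean $s$, and $Ee^{-Jx}=\{1+s(1-e^{-x})\}^{-1}$. Therefore
$$\overline G(s):=EG(s)=nE(1-e^{-\lambda J^\gamma}),\qquad\mathrm{Var}\,G(s)\le\overline G(s).$$
The inequality $x^\gamma-\lfloor x\rfloor^\gamma\le x^{\gamma-1}$ gives $EJ^\gamma=\Gamma(1+\gamma)s^\gamma\{1+O(1/s)\}$. Also, $EJ^{2\gamma}\le Cs^{2\gamma}$ and $P(J\ge s)\ge c$. For $s\ge s_0$, we obtain $\overline G(s)\asymp n\min(v,1)$ and
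$$\log\frac{\overline G(s)}{nv}=\log\Gamma(1+\gamma)+O(v+1/s)\qquad(v\le2). \tag{13}$$

Let $s'$ and $s''$ be the first grid points at which $\overline G\ge N_*/2$ and $\overline G\ge2N_*$, respectively. Since $N_*=o(n)$, either $s''=s_0$ or $nv(s'')\le CN_*$. Moreover, $nv(s')\ge cN_*$. Thus $s''/s'\le C$, and (12) applies to all $s\le2s''$.

Chebyshev's inequality and the monotonicity of $\widetilde G$ show that $s'\le\widehat s\le s''$ with high probability. At the boundedly many grid points in $[s',2s'']$, Chebyshev's inequality and (12) also give
$$\widetilde G/\overline G=1+O_P(N_*^{-1/2}). \tag{14}$$
Here and below we use $r^{-2}+s_0^{-1}=O(N_*^{-1/2})$, which holds because $N_*\le r^3$.

*Step 3: one guess is close enough.* Suppose that $\sigma s_0\le1$. Then $v=v(\widehat s)$ lies in $[1/n,1]$ with high probability. By (13) and (14), $\check\gamma-\gamma=O_P(N_*^{-1/2}+v)$. Since $v|\log v|$ is bounded,
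$$\log(\sigma A_1)=\Big(\frac1\gamma-\frac1{\check\gamma}\Big)\log v+O_P(1)=O_P(1+\ell N_*^{-1/2}).$$
This is $o_P(r)$, because
$$\frac{\ell}{r\sqrt{N_*}}\le\frac{C\ell\log^{5/2}\ell}{k^{1/\alpha}}\longrightarrow0.$$

Suppose instead that $\sigma s_0>1$. By (3)–(5) and the monotonicity properties of $\psi_n$, with high probability
$$c\sigma\ell^{-1/\kappa}\le\psi_n(1)\le\sigma s_0\,\psi_n(1/\sigma)\le2\sigma s_0.$$
Hence $|\log(\sigma A_2)|\le C\log\ell=o(r)$.

In both cases, since $\sigma A=1+o_P(1)$, the second design contains with high probability a pair with $s\le A<es$. For every such pair, $\sigma s$ is bounded away from zero and infinity. Then (5) gives $\widetilde\gamma=\gamma+O_P(n^{-1/2})$. $\square$

## 6 Estimation in three passes

Let $\phi_n(s)=s\psi_n'(s)/\psi_n(s)$, which is the derivative of $\log\psi_n$ with respect to $\log s$. The estimator of Barabesi et al. is $\widehat\gamma=\phi_n(A)$. Define
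$$s_1=1/\psi_n(1),\qquad s_2=s_1\psi_n(s_1)^{-1/\phi_n(s_1)},\qquad s_3=s_2\psi_n(s_2)^{-1/\phi_n(s_2)}.$$
The last two formulas are Newton steps in logarithmic coordinates. The computation uses $L_n(1)$, then $L_n$ and $L_n'$ at $s_1$, and then $L_n$ and $L_n'$ at $s_2$. This makes five evaluations in three passes.

**Proposition 8.** *Uniformly in $\gamma\in I$ and $\lambda>0$, we have $\widehat\gamma=\gamma+O_P(n^{-1/2})$ and*
$$\phi_n(s_2)-\widehat\gamma=o_P(n^{-1/2}),\qquad\log(s_3/A)=o_P(n^{-1/2}).$$

*Proof.* By stability, $\overline Z$ has the law of $n^{1/\gamma-1}Z$. Hence (3) and (4) give, with high probability,
$$n^{-1+\gamma_0/2}\le\lambda s_1^\gamma\le C\ell^{1-\gamma_0}. \tag{15}$$

Put $\beta=1/2-\gamma_0/8$. The Chibisov–O'Reilly theorem (Shorack and Wellner, 1986, Chapter 11) gives the distribution-free bound
$$\sup_x\frac{|F_n(x)-F(x)|}{\{1-F(x)\}^\beta}=O_P(n^{-1/2}).$$
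Differentiate the identity $(L_n-L_X)(s)=\int_0^\infty se^{-sx}(F_n-F)(x)\,dx$ and use (3). For $j=0,1,2$, this yields
$$\sup_{s>0}\frac{|s^j(L_n-L_X)^{(j)}(s)|}{\min(1,\lambda s^\gamma)^\beta}=O_P(n^{-1/2}). \tag{16}$$

Write $v=\lambda s^\gamma$ and consider the range (15). By (16), the relative errors of $\psi_n(s)$ and $s\psi_n'(s)$ are $O_P(n^{-1/2}v^{\beta-1})$ for $v\le1$, and $O_P(n^{-1/2}e^v)$ for $v\ge1$. Both bounds are $O_P(n^{-\gamma_0/8})$. Since $|\log(\sigma s_1)|\le C\ell$, we obtain
$$\log(\sigma s_2)=O_P(\ell n^{-\gamma_0/8}),$$
and therefore $\log(s_2/A)=o_P(1)$.

The population version of $\phi_n$ is the constant $\gamma$. By (16), both $\phi_n(s)-\gamma$ and $s\phi_n'(s)$ are $O_P(n^{-1/2})$, uniformly for $\sigma s\in[1/2,2]$. This proves the first two assertions. For some $\bar s$ between $s_2$ and $A$, we have $\log\psi_n(s_2)=\phi_n(\bar s)\log(s_2/A)$. Thus
$$\log(s_3/A)=\Big\{1-\frac{\phi_n(\bar s)}{\phi_n(s_2)}\Big\}\log(s_2/A)=o_P(n^{-1/2}).\qquad\square$$

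## 7 Discussion and concluding remarks

For the positive stable model, the implicit equation of Barabesi et al. (2024) can be replaced by three explicit passes with no first-order loss. With a bounded number of evaluations, no two-pass method retains even the uniform rate. The least size of a two-pass method is $(\log n)^{2/(3+2\gamma_0)+o(1)}$, so it depends on the heaviest tail allowed by the model.

The lower bounds also hold for the Tweedie laws $\mathrm{TW}(\gamma,\lambda,\theta)$ with $\gamma\in I$, $\lambda>0$ and $0<\lambda\theta^\gamma\le1$. Their densities are $e^{\lambda\theta^\gamma-\theta x}f(x)$. For fixed $n$, the law of the sample therefore tends to the stable one in total variation as $\theta\downarrow0$. We make no claim about upper bounds for that family.

The results concern procedures that must work at every scale. If $\lambda$ lies in a fixed compact subset of $(0,\infty)$, two fixed evaluations suffice by (5). The upper bounds assume exact arithmetic, and we have not studied the numerical stability of the quadrature in Section 5. The correct power of $\log\log n$ for two passes remains open, as does the least number of evaluations for three.
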